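# Global superlinear convergence with explicit rates for linear-quadratic optimal control with affine control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear-quadratic optimal control problems with pointwise constraints $Cu\le\psi$ are studied for an arbitrary matrix $C$, an arbitrary positive definite weight in the control cost and any cost parameter $\alpha>0$. The semi-smooth Newton method is supplemented by two further search directions and by a minimization of the dual functional over all directions computed so far. This inner minimization involves no PDE solves. For every initial guess, the error after $k+1$ steps is bounded in terms of the inner tolerances and a product of $k$ explicit factors, one for each of the $k$ largest eigenvalues of the reduced Hessian of the state cost. With exact inner minimization, convergence is q-superlinear if this Hessian is compact or smoothing. For $L^2$ tracking with the Stokes equations, the number of steps grows at most like $\alpha^{-1/4}$ in two and $\alpha^{-3/10}$ in three dimensions, up to logarithms.

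**Keywords:** optimal control, affine control constraints, semi-smooth Newton methods, subspace minimization, global convergence.

## 1. Introduction

Semi-smooth Newton methods are standard solvers for control constrained optimal control problems, because they converge superlinearly in function space; see Hintermüller, Ito and Kunisch (2002) and Ulbrich (2011). This property is local and asymptotic. It does not say how many steps precede the fast phase, nor how their number depends on the control cost and on the constraints.

Affine constraints $Cu\le\psi$ on vector-valued controls were treated by De Los Reyes and Kunisch (2009). For linear state equations they prove local superlinear convergence if $C$ is surjective and the control cost is adapted to $C$ (their Theorem 3). They obtain global convergence if, in addition, $\alpha$ is large (their Theorem 4). Local results for polygonal constraints are given in Kunisch and Lu (2013). The restriction on $\alpha$ can be removed by a line search on the dual functional, see Hinze and Vierling (2012). The most general result of this kind known to us is due to Wachsmuth (2025). It gives global and eventually superlinear convergence under a second order semi-smoothness condition, without a bound on the number of steps.

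Explicit global rates are known for accelerated gradient methods, which need $O(\alpha^{-1/2}\log(1/\varepsilon))$ steps to reduce the error by a factor $\varepsilon$ (Nesterov, 2004). Acceleration can also be obtained by minimizing over subspaces; see Nemirovski and Yudin (1983), Narkiss and Zibulevsky (2005), Drori and Taylor (2020) and Kuruzov et al. (2026). These rates are not superlinear and use only the extreme eigenvalues of the Hessian.

Without constraints, the whole spectrum can be exploited. The conjugate gradient method converges superlinearly (Winther, 1980), and eigenvalues decaying like $j^{-s}$ lead to the complexity $\alpha^{-1/(2+s)}$, up to logarithms (Liu et al., 2023). For nonsmooth problems, spectral decay has been used through randomized low-rank preconditioning (Mai and Johansson, 2019; Zhao et al., 2022). For bound constraints, the subspace method of Symoens and Vanroose (2023) shows Krylov-type convergence once the active set has been found.

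In this paper a bound of conjugate gradient type is proved for the constrained problem, valid from the first step on. For a deterministic modification of the semi-smooth Newton method, with exact inner minimization, it reads

$$
|u_{k+1}-u^*|_U\le 2\sqrt{\Delta_0}\;\prod_{j=1}^k\frac{\sqrt{\alpha+2\lambda_j}-\sqrt\alpha}{\sqrt{2(\alpha+\lambda_j)}} .
$$

Here $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the reduced Hessian of the state cost, and $\Delta_0$ is the initial error in the dual functional. No condition is placed on $C$, $\alpha>0$ or the initial guess, and the method uses no spectral information. The local speed of the Newton method is retained.

The dual functional is that of Hinze and Vierling (2012) and Wachsmuth (2025). The use of orthogonal gradients in a weighted sum of convexity inequalities follows the work on subspace methods cited above. The additional ingredient is a search direction which makes the gradients orthogonal in a second inner product as well. Each step can then be assigned its own eigenvalue.

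The global results concern the modified method, since the unmodified one may cycle. One step costs a Newton system, two state solves, two adjoint solves and a convex minimization whose dimension grows by at most three per step. Our step counts do not measure the work of this minimization. Nonlinear state equations are not treated.

Section 2 introduces the problem and its dual. Section 3 describes the Newton step for general $C$ and states the algorithm. The main results are proved in Section 4. Section 5 derives bounds on the number of steps and examines their sharpness, with one proof deferred to the Appendix.

## 2. Optimal control problem

Let $\hat\Omega\subset\mathbb R^n$ be a bounded domain, $Y$ a real Hilbert space and $W\in\mathbb R^{m\times m}$ symmetric positive definite. We equip $\mathbb R^m$ with the norm $|v|_W=(v^TWv)^{1/2}$. All Lebesgue spaces, in particular $U=L^2(\hat\Omega,\mathbb R^m)$, and all projections and adjoints refer to this norm. Subscripts on norms are omitted when the space is clear. The problem is

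$$
\begin{cases}\min\ J(y)+\frac\alpha2|u|_U^2\\ \text{subject to}\\ e_yy+e_uu=f,\\ Cu\le\psi\quad\text{a.e.},\end{cases}\tag{1}
$$

where $\alpha>0$, $C\in\mathbb R^{l\times m}$, $\psi\in L^2(\hat\Omega,\mathbb R^l)$, $e_y\in\mathcal L(Y,Y')$, $e_u\in\mathcal L(U,Y')$ and $f\in Y'$. Further, $J(y)=\frac12(y,Qy)+(q,y)$, with $q\in Y$ and $Q\in\mathcal L(Y)$ self-adjoint and positive semi-definite.

ASSUMPTION 1 *The operator $e_y$ has a bounded inverse, and $K=\{u\in U:Cu\le\psi\text{ a.e.}\}$ is nonempty.*

This is assumed throughout. No linear independence of active constraints is required.

EXAMPLE 1 *The problem of De Los Reyes and Kunisch (2009) corresponds to $W=C^TC+P$, where $P$ is the Euclidean projector onto $\ker C$. The unweighted cost corresponds to $W=\mathrm{Id}$.*

We set

$$
T=-e_y^{-1}e_u,\quad H=T^*QT,\quad A=\alpha^{-1/2}Q^{1/2}T,\quad b=-\alpha^{-1}T^*(Qe_y^{-1}f+q).
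$$

Then $A^*A=H/\alpha$, and (1) amounts to minimizing $\frac12|Au|^2+\frac12|u|^2-(b,u)$ over $K$. Let $\Pi$ be the projection onto $K$. The unique optimal control $u^*$ is the unique zero of

$$
F(w)=w-\Pi z(w),\qquad z(w)=b-A^*Aw. \tag{2}
$$

Applying $H$ requires one state and one adjoint solve. Its spectrum enters through

$$
\lambda_j=\sup_{\substack{X\subset U\\ \dim X=j}}\ \inf_{v\in X,\ |v|=1}(v,Hv),\qquad \kappa=1+\frac{\lambda_1}{\alpha}=1+\|A\|^2. \tag{3}
$$

If $H$ is compact, the $\lambda_j$ are its eigenvalues in nonincreasing order. The dual functional is

$$
\Phi(\eta)=\max_{v\in K}\mathcal L(\eta,v),\qquad \mathcal L(\eta,v)=\tfrac12|\eta|^2+(b-A^*\eta,v)-\tfrac12|v|^2,\qquad \eta\in Y.
$$

The maximum is attained at $u(\eta)=\Pi(b-A^*\eta)$. We write $\eta^*=Au^*$ and $\Delta(\eta)=\Phi(\eta)-\Phi(\eta^*)$. Inequality (4) below is a version of the interpolation inequality for smooth strongly convex functions, see Taylor, Hendrickx and Glineur (2017).

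LEMMA 1 *The functional $\Phi$ is continuously differentiable with $\nabla\Phi(\eta)=\eta-Au(\eta)$. For all $\eta,\eta'\in Y$,*

$$
\Phi(\eta')\ge\Phi(\eta)+(\nabla\Phi(\eta),\eta'-\eta)+\tfrac12|\eta'-\eta|^2+\tfrac12|u(\eta')-u(\eta)|^2, \tag{4}
$$

$$
|\eta-\eta^*|^2+|u(\eta)-u^*|^2\le2\Delta(\eta)\le\min\{\kappa|\eta-\eta^*|^2,\ |\nabla\Phi(\eta)|^2\}. \tag{5}
$$

*Proof.* Strong concavity of $\mathcal L(\eta',\cdot)$ gives $\Phi(\eta')\ge\mathcal L(\eta',u(\eta))+\frac12|u(\eta')-u(\eta)|^2$. Expanding the quadratic $\mathcal L(\cdot,u(\eta))$ at $\eta$ yields (4) with $\eta-Au(\eta)$ in place of the gradient. This subgradient is continuous in $\eta$, so it is the gradient.

By (2), $u(\eta^*)=u^*$ and $\nabla\Phi(\eta^*)=0$. Hence (4) with base point $\eta^*$ gives the left inequality in (5). With $\xi=\eta-\eta^*$ and $v=u(\eta)-u^*$, inequality (4) for $\eta'=\eta^*$ gives

$$
\Delta(\eta)\le(\nabla\Phi(\eta),\xi)-\tfrac12|\xi|^2-\tfrac12|v|^2=\tfrac12|\xi|^2-(v,A^*\xi)-\tfrac12|v|^2 .
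$$

Young's inequality, applied to each of the two expressions, yields the upper bounds. ■

## 3. Semi-smooth Newton method

The projection $\Pi$ acts pointwise, through the projections $\Pi_x$ onto $\{v:Cv\le\psi(x)\}$. For $I\subset\{1,\dots,l\}$, let $\Pi_{x,I}$ be the projection onto $\{v:C_iv=\psi_i(x),\ i\in I\}$, whenever this set is nonempty. Its linear part is the orthogonal projector $G_I$ onto $\bigcap_{i\in I}\ker C_i$.

DEFINITION 1 *The set $I$ is admissible at $(x,\zeta)$ if $\Pi_{x,I}\zeta=\Pi_x\zeta$.*

The set of all constraints active at $\Pi_x\zeta$ is admissible. Indeed, all directions in the common kernel of these rows are feasible with both signs, so they are orthogonal to $\zeta-\Pi_x\zeta$.

Given $w\in U$, choose sets $I(x)$ admissible at $(x,z(w)(x))$, measurably in $x$. Multiplication by $G_{I(x)}$ is an orthogonal projector $G$ in $U$. The Newton step is

$$
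(\mathrm{Id}+GA^*A)\,\delta=-F(w),\qquad w^+=w+\delta . \tag{6}
$$

It is well defined, because $\mathrm{Id}+AGA^*\ge\mathrm{Id}$ is invertible, and hence so is $\mathrm{Id}+GA^*A$. Equation (6) says that $w^+(x)=\Pi_{x,I(x)}z(w^+)(x)$. Thus $w^+$ solves (1) with the inequalities replaced by $C_iu(x)=\psi_i(x)$, $i\in I(x)$.

If $C$ is surjective and $W=C^TC+P$, then $C\Pi_x\zeta=\min(C\zeta,\psi(x))$ and $P\Pi_x\zeta=P\zeta$. The choice $I=\{i:C_i\zeta>\psi_i(x)\}$ is then admissible and gives the method of De Los Reyes and Kunisch (2009).

ASSUMPTION 2 *$\|\chi_\omega H\|_{\mathcal L(U)}\to0$ as the measure of $\omega\subset\hat\Omega$ tends to zero.*

This holds if $H$ is compact. By Hölder's inequality it also holds if $H$ maps $U$ boundedly into $L^{\bar q}$ for some $\bar q>2$, which is the smoothing property used by De Los Reyes and Kunisch (2009). It is assumed only where stated.

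Put $z^*=z(u^*)$. For fixed $x$, the finitely many sets $\{\zeta:I\text{ is admissible at }(x,\zeta)\}$ are closed. Let $D(x)\in(0,\infty]$ be the distance from $z^*(x)$ to the union of those that do not contain $z^*(x)$. The following local result is proved by the usual arguments, see Ulbrich (2011). We include it because its estimates are needed later.

PROPOSITION 1 *Let Assumption 2 hold. Then $|w^+-u^*|=o(|A(w-u^*)|)$ as $|A(w-u^*)|\to0$, uniformly in the choice of admissible sets. In particular, the iteration (6) converges locally superlinearly for every $C$ and $W$.*

*Proof.* Let $R=\Pi z(w)+G(z^*-z(w))-\Pi z^*$. By (6), $w^+-u^*=R-GA^*A(w^+-u^*)$. Hence $(\mathrm{Id}+AGA^*)A(w^+-u^*)=AR$, and

$$
|A(w^+-u^*)|\le|AR|,\qquad |w^+-u^*|\le\kappa|R|. \tag{7}
$$

Pointwise, $R(x)=\Pi_{x,I(x)}z^*(x)-\Pi_xz^*(x)$. Projections are nonexpansive, so with the definition of $D$ we obtain

$$
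|R|_W\le2|z(w)-z^*|_W\ \text{ a.e.},\qquad \omega:=\{R\ne0\}\subset\{D\le|z(w)-z^*|_W\}. \tag{8}
$$

Assumption 2 has not been used so far.

Consider a sequence with $A(w-u^*)\to0$. Then $z(w)\to z^*$ in $U$, so every subsequence has a further subsequence converging a.e. Since $D>0$, (8) implies $|\omega|\to0$. Finally,

$$
|R|\le2\|\chi_\omega A^*\|\,|A(w-u^*)|,\qquad \|\chi_\omega A^*\|^2=\|\chi_\omega A^*A\chi_\omega\|\le\alpha^{-1}\|\chi_\omega H\|\to0 ,
$$

and (7) gives the claim. ■

EXAMPLE 2 *The iteration (6) need not converge globally. Take $m=1$, $W=1$, $|\hat\Omega|=1$, the constraints $-1\le u\le1$, $b=0$ and $Hu=\lambda\int_{\hat\Omega}u$ with $\lambda>\alpha$. Starting from $w=1$, the iterates alternate between $-1$ and $1$.*

We therefore use the Newton step as one of three search directions. Note that $\nabla\Phi(Aw)=AF(w)$.

ALGORITHM 1 (SEMI-SMOOTH NEWTON METHOD WITH SUBSPACE MINIMIZATION)

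1. Choose $w_0\in U$ and tolerances $\tau_1,\tau_2,\ldots\ge0$. Set $X_0=\{0\}$ and $k=0$.
2. Set $u_k=\Pi z(w_k)$. Find $h_k\in F(w_k)+X_k$ with $(h_k,Hv)=0$ for all $v\in X_k$.
3. Solve (6) at $w=w_k$ for $\delta_k$.
4. Set $X_{k+1}=X_k+\operatorname{span}\{\delta_k,h_k,Hh_k\}$.
5. Minimize $\Phi(Aw)$ over $w_0+X_{k+1}$ up to the tolerance $\tau_{k+1}$. That is, find $w_{k+1}$ in this set with $|(AF(w_{k+1}),Av)|\le\tau_{k+1}|Av|$ for all $v\in X_{k+1}$.
6. Increase $k$ by one and return to 2.

Step 5 is solvable even for $\tau_{k+1}=0$, since $\Phi$ is strongly convex. If $\tau_k=0$, one may take $h_k=F(w_k)$. All controls $u_k$ are feasible.

The operator $Q^{1/2}$ is never needed, since $(Av,Av')=\alpha^{-1}(v,Hv')$. If $Hv$ is stored for each generator $v$ of $X_{k+1}$, step 5 involves only pointwise projections and integrals. The new products are $Hh_k$, $H^2h_k$ and $H\delta_k$, and the last is a by-product of the Newton system.

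## 4. Global convergence

We measure the error by

$$
E_k=\big(|u_k-u^*|^2+|A(w_k-u^*)|^2\big)^{1/2}.
$$

Put $\Delta_k=\Delta(Aw_k)$. By (5), $E_k^2\le2\Delta_k\le|AF(w_k)|^2$, so $E_k$ and $\Delta_0$ have computable upper bounds. Define

$$
r(\lambda)=\frac{\sqrt{\alpha+2\lambda}-\sqrt\alpha}{\sqrt{2(\alpha+\lambda)}},\qquad\text{so that}\qquad r(\lambda)^2=1-\sqrt{1-\Big(\frac{\lambda}{\alpha+\lambda}\Big)^2}.
$$

The function $r$ is increasing on $[0,\infty)$, and

$$
r(\lambda)\le\frac\lambda{\alpha+\lambda},\qquad r(\lambda)^2\le1-\sqrt{\frac{\alpha}{\alpha+\lambda}}. \tag{9}
$$

THEOREM 1 *Let Assumption 1 hold. For every $\alpha>0$, every $w_0\in U$ and every $k\ge0$, the iterates of Algorithm 1 satisfy*

$$
E_{k+1}^2\le2\Delta_{k+1}\le4\Delta_0\prod_{j=1}^kr(\lambda_j)^2+\sum_{j=1}^{k+1}\tau_j^2 . \tag{10}
$$

*Proof.* Fix $k$. Put $\eta_i=Aw_i$ and $V_i=AX_i$, so that $u_i=u(\eta_i)$. Decompose

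$$
\nabla\Phi(\eta_i)=g_i+d_i,\qquad d_i\in V_i,\quad g_i\perp V_i .
$$

Then $d_0=0$, $|d_i|\le\tau_i$ for $i\ge1$, and $g_i=Ah_i$. By construction,

$$
\eta_i-\eta_0\in V_i,\qquad g_i\in V_{i+1},\qquad AA^*g_i=\alpha^{-1}AHh_i\in V_{i+1}. \tag{11}
$$

Inequality (4) and Young's inequality give

$$
\Delta_i\le\Delta(\eta)+\tfrac12|d_i|^2\qquad\text{for all }\eta\in\eta_0+V_i. \tag{12}
$$

Suppose first that $A^*g_i=0$ for some $i\le k$. The point $\eta=\eta_i-g_i$ lies in $\eta_0+V_{k+1}$ and satisfies $u(\eta)=u_i$, so $\nabla\Phi(\eta)=d_i$. By (5) and (12), $2\Delta_{k+1}\le|d_i|^2+|d_{k+1}|^2$, and (10) holds. We may therefore assume $A^*g_i\ne0$ for $0\le i\le k$.

*Step 1: two orthonormal systems.* For $0\le j\le k$ set

$$
\gamma_j=|g_j|,\qquad \hat g_j=g_j/\gamma_j,\qquad \beta_j=|A^*\hat g_j|^2,\qquad L_j=1+\beta_j,\qquad \varphi_j=\beta_j^{-1/2}A^*\hat g_j .
$$

For $i<j$, both $g_i$ and $AA^*g_i$ belong to $V_j$ and are therefore orthogonal to $g_j$. Thus $\{\hat g_j\}$ is orthonormal in $Y$ and $\{\varphi_j\}$ is orthonormal in $U$.

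For $v=\sum_jc_j\varphi_j$, Bessel's inequality gives

$$
|Av|^2\ge\sum_j(Av,\hat g_j)^2=\sum_j\beta_jc_j^2 .
$$

In (3), use the span of the $\varphi_j$ belonging to the $i$ largest of $\beta_1,\dots,\beta_k$. It follows that the $i$-th largest of these numbers is at most $\lambda_i/\alpha$. Since $r$ is increasing,

$$
\prod_{j=1}^kr(\alpha\beta_j)\le\prod_{j=1}^kr(\lambda_j). \tag{13}
$$

*Step 2: convexity inequalities.* Set

$$
\xi_i=\eta_i-\eta^*-d_i,\qquad v_i=u_i-u^*,\qquad N_i=|\xi_i|^2+|v_i|^2,\qquad\tilde\Delta_i=\Delta_i-\tfrac12|d_i|^2 .
$$

The formula for $\nabla\Phi$ gives

$$
Av_i=\xi_i-g_i. \tag{14}
$$

For $i\ge1$ we apply (4) at $\eta=\eta_i$, first with $\eta'=\eta^*$ and then with $\eta'=\eta_{i-1}$. Using $g_i\perp V_i$ and completing the square in $d_i$, we obtain

$$
\tilde\Delta_i\le(g_i,\xi_i)-\tfrac12N_i, \tag{15}
$$

$$
\Delta_{i-1}-\tilde\Delta_i\ge\tfrac12|\xi_i-\xi_{i-1}-d_{i-1}|^2+\tfrac12|v_i-v_{i-1}|^2. \tag{16}
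$$

Moreover, $N_0\le2\Delta_0$ by (5).

*Step 3: reduction to scalars.* Put $t_j=(\xi_0,\hat g_j)$. For $i\le j\le k$ we have $\xi_i-\xi_0\in V_j$. Hence, by (14),

$$
(\xi_i,\hat g_j)=t_j,\qquad \sqrt{\beta_j}\,(v_i,\varphi_j)=\begin{cases}t_j,&i<j,\\ t_j-\gamma_j,&i=j.\end{cases} \tag{17}
$$

In particular $(g_i,\xi_i)=\gamma_it_i$. Bessel's inequality for both systems yields

$$
N_i\ge t_i^2+\frac{(t_i-\gamma_i)^2}{\beta_i}+\sum_{j=i+1}^k\frac{L_j}{\beta_j}t_j^2,\qquad 0\le i\le k. \tag{18}
$$

Next let $1\le i\le k+1$ and $\sigma=(\xi_i-\xi_{i-1},\hat g_{i-1})$. Since $d_{i-1}\perp\hat g_{i-1}$, the first norm in (16) is at least $|\sigma|$. By (14),

$$
\sqrt{\beta_{i-1}}\,(v_i-v_{i-1},\varphi_{i-1})=\sigma+\gamma_{i-1}.
$$

If $i\le k$, then (17) also gives $\sqrt{\beta_i}\,(v_i-v_{i-1},\varphi_i)=-\gamma_i$. We insert these components into (16) and use $\sigma^2+(\sigma+\gamma)^2/\beta\ge\gamma^2/(1+\beta)$. The result is

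$$
\tilde\Delta_i-\tilde\Delta_{i-1}\le\tfrac12|d_{i-1}|^2-\frac{\gamma_{i-1}^2}{2L_{i-1}}-\frac{\gamma_i^2}{2\beta_i}, \tag{19}
$$

where the last term is omitted for $i=k+1$.

*Step 4: summation.* For $1\le j\le k$ define

$$
\theta_j=\frac{\sqrt{L_j+\beta_j}}{L_j}=1-r(\alpha\beta_j)^2\in(0,1),\qquad a_0=1,\qquad a_j=\frac{a_{j-1}}{1-\theta_j}.
$$

Then $a_j-a_{j-1}=\theta_ja_j$, and

$$
a_k\tilde\Delta_{k+1}=\Delta_0+\sum_{i=1}^k\theta_ia_i\tilde\Delta_i+\sum_{i=1}^{k+1}a_{i-1}(\tilde\Delta_i-\tilde\Delta_{i-1}).
$$

We add $\Delta_0-\frac12N_0\ge0$ to the right-hand side and insert (15), (18) and (19). The terms containing $t_0$ or $\gamma_0$ are nonpositive and are dropped. Since $1+\sum_{1\le i<j}\theta_ia_i=a_{j-1}$, we arrive at

$$
a_k\tilde\Delta_{k+1}\le2\Delta_0+\frac12\sum_{j=1}^ka_j|d_j|^2+\sum_{j=1}^kS_j,
$$

where

$$
S_j=\theta_ja_j\Big(\gamma_jt_j-\frac{t_j^2}2-\frac{(t_j-\gamma_j)^2}{2\beta_j}\Big)-\frac{a_{j-1}L_jt_j^2}{2\beta_j}-\frac{a_{j-1}\gamma_j^2}{2\beta_j}-\frac{a_j\gamma_j^2}{2L_j}.
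$$

Collecting terms gives

$$
S_j=-\frac{a_jL_j}{2\beta_j}\Big(t_j^2-2\theta_j\gamma_jt_j+\frac{L_j+\beta_j}{L_j^2}\gamma_j^2\Big)=-\frac{a_jL_j}{2\beta_j}(t_j-\theta_j\gamma_j)^2\le0 .
$$

As $a_j\le a_k$, it follows that $2\Delta_{k+1}\le4\Delta_0/a_k+\sum_{j=1}^{k+1}|d_j|^2$. Finally $1/a_k=\prod_{j=1}^kr(\alpha\beta_j)^2$, and (13) gives (10). ■

Thus inner errors are not amplified. For exact inner minimization the convergence is always at least R-linear, and it is finite if $H$ has finite rank. The next result compares consecutive errors.

THEOREM 2 *Let Assumption 1 hold and let $\tau_j=0$ for all $j$. Then, for every $\alpha>0$ and $w_0\in U$, we have $E_k\to0$ and*

$$
E_{k+1}\le\sqrt\kappa\,|A(w_k+\delta_k-u^*)|. \tag{20}
$$

*Moreover:*

a) *If Assumption 2 holds, then $E_{k+1}=o(E_k)$.*

b) *If $H$ is compact, then $E_{k+1}=o(|u_k-u^*|)$. In particular, $u_k\to u^*$ q-superlinearly in $U$.*

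*Proof.* Convergence follows from (10), because $r(\lambda_j)\le r(\lambda_1)<1$. By (5) and (12),

$$
E_{k+1}\le\sqrt\kappa\,|\eta-\eta^*|\qquad\text{for all }\eta\in\eta_0+V_{k+1}. \tag{21}
$$

The choice $\eta=A(w_k+\delta_k)$ gives (20), and Proposition 1 then gives a).

For b), let $P_k$ and $P_\infty$ be the orthogonal projectors onto $V_k$ and $V_\infty=\overline{\bigcup_kV_k}$. Since $\eta_k\to\eta^*$, we have $\eta^*\in\eta_0+V_\infty$. Also $Au_k=\eta_k-g_k\in\eta_0+V_{k+1}$. Hence $Av_k=Au_k-\eta^*\in V_\infty$. Choosing $\eta=Au_k-P_{k+1}Av_k$ in (21), we find

$$
E_{k+1}\le\sqrt\kappa\,\|(P_\infty-P_{k+1})A\|\,|u_k-u^*| .
$$

The operator $A$ is compact and $P_k\to P_\infty$ strongly, so the operator norm tends to zero. ■

REMARK 1 *The proofs of Theorem 1 and Theorem 2 b) use no property of $\delta_k$, and they use $K$ only through Lemma 1. Both therefore hold with inexact or omitted Newton steps, and for any nonempty closed convex set $K\subset U$. No semi-smoothness is needed for them. The Newton step supplies (20), and with it Theorem 2 a) and the higher order in Corollary 1 b) below.*

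## 5. Number of iterations

We now consider polynomially decaying eigenvalues.

COROLLARY 1 *Let Assumption 1 hold, let $\tau_j=0$ for all $j$, and let $\lambda_j\le Mj^{-s}$ with $M,s>0$. For $\varepsilon>0$ set $\ell=\log\max\{1,4\Delta_0/\varepsilon^2\}$ and*

$$
k(\varepsilon)=\Big\lceil2\max\Big\{\sqrt2\,\ell,\ \big(2M\ell^2/\alpha\big)^{1/(2+s)}\Big\}\Big\rceil .
$$

a) *We have $E_k\le\varepsilon$ for $k>k(\varepsilon)$. Moreover, for all $k\ge0$,*

$$
E_{k+1}\le2\sqrt{\Delta_0}\,\frac{(M/\alpha)^k}{(k!)^{s}} .
$$

b) *Suppose in addition that there are $\Lambda,c,\nu>0$ such that $|Av|\le\Lambda|v|_{L^1}$ for all $v\in U$, and such that $\{D\le t\}$ has outer measure at most $ct^\nu$ for all $t>0$. Put $\varepsilon_*=\frac12(2c\sqrt\kappa\,\Lambda^{2+\nu})^{-1/\nu}$. Then, for $\varepsilon<\varepsilon_*$, we have $E_k\le\varepsilon$ whenever*

$$
k\ge k(\varepsilon_*)+1+\log_{1+\nu}\log_2(2\varepsilon_*/\varepsilon).
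$$

*Proof.* a) The factorial bound follows from (10) and $r(\lambda)\le\lambda/\alpha$. By (9),

$$
\prod_{j=1}^kr(\lambda_j)^2\le\exp\Big(-\sum_{j=1}^k(1+\lambda_j/\alpha)^{-1/2}\Big).
$$

Keeping only the indices $j\ge k/2$, the sum is at least

$$
\frac{k}{2\sqrt2}\min\big\{1,\ (\alpha/M)^{1/2}(k/2)^{s/2}\big\}.
$$

This is at least $\ell$ for $k\ge k(\varepsilon)$.

b) By duality, $|A^*\eta|_{L^\infty}\le\Lambda|\eta|$, so $|z(w_k)-z^*|_{L^\infty}\le\Lambda E_k$. From (8) we get $|R|_{L^1}\le2c(\Lambda E_k)^{1+\nu}$. Then (7) and (20) give

$$
E_{k+1}\le2c\sqrt\kappa\,\Lambda^{2+\nu}E_k^{1+\nu},\qquad\text{that is,}\qquad \frac{E_{k+1}}{2\varepsilon_*}\le\Big(\frac{E_k}{2\varepsilon_*}\Big)^{1+\nu}.
$$

By a), $E_k/(2\varepsilon_*)\le\frac12$ at $k=k(\varepsilon_*)+1$, and the claim follows by induction. ■

For a scalar bound $u\le\psi$, the condition on $D$ is the usual bound on the measure of $\{0<|z^*-\psi|\le t\}$. Its constant $c$ enters the number of steps only through a logarithm.

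EXAMPLE 3 *Consider the Stokes equations with homogeneous Dirichlet data on a bounded domain $\Omega\supset\hat\Omega$ in $\mathbb R^n$, with distributed control and $J(y)=\frac12|y-y_d|^2_{L^2}$. By the min-max principle, the Stokes eigenvalues dominate a fixed multiple of those of the vector Dirichlet Laplacian on a cube containing $\Omega$. The latter grow like $j^{2/n}$, so $\lambda_j\le Mj^{-4/n}$, with $M$ independent of $\alpha$, $C$ and $\psi$ for given $W$.*

*For fixed data and $w_0$, and $\alpha\le1$, we have $\Delta_0\le\frac12|AF(w_0)|^2=O(\alpha^{-3})$. Hence $\ell=O(\log\frac1{\alpha\varepsilon})$ for $\varepsilon\le\frac12$, and the number of steps is*

$$
O\big(\alpha^{-1/4}\ell^{1/2}+\ell\big)\ \text{ for }n=2,\qquad O\big(\alpha^{-3/10}\ell^{3/5}+\ell\big)\ \text{ for }n=3 .
$$

We finally examine how far (10) could be improved for methods built from the same directions. Put

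$$
\rho(\lambda)=\frac{\sqrt{\alpha+\lambda}-\sqrt\alpha}{\sqrt{\alpha+\lambda}+\sqrt\alpha}.
$$

PROPOSITION 2 *Let $\alpha>0$, $k\ge1$ and $\mu_1\ge\mu_2\ge\dots>0$ be given, and let $\dim Y=\infty$. There is a problem (1) with $m=1$, $W=1$, the constraint $u\ge0$, $J(y)=\frac12|y-y_d|_Y^2$, $y_d\neq0$, and $\lambda_j\le\mu_j$ for all $j$, which has the following property.*

*Let $w_0=0$, and let each $w_{i+1}$ lie in the smallest $H$-invariant subspace containing $F(w_j)$ and the Newton steps $\delta_j$ for $j\le i$. Then the state belonging to $w_k$ satisfies*

$$
|y(w_k)-y(u^*)|\ge(1+\mu_1/\alpha)^{-1/2}\,|y_d|\prod_{j=2}^{k+2}\rho(\mu_j).
$$

The proof is in the Appendix. The proposition covers Algorithm 1 as well as the damped and undamped iteration (6). By (9), $r^4\le\rho$, and therefore

$$
\prod_{j=1}^{4k+5}r(\mu_j)\le\prod_{j=2}^{k+2}\rho(\mu_j).
$$

Within this class of methods, the product in (10) is thus sharp up to replacing $k$ by $4k+5$ and up to a prefactor independent of $k$.

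## 6. Appendix

*Proof* (of Proposition 2). The construction adapts the chain functions of Nesterov (2004). Links that remain flat until the iteration reaches them were used against second order methods by Arjevani, Shamir and Shiff (2019).

*Step 1: the problem.* Let $N=k+1$ and $c_i=\mu_{i+1}/(4\alpha)$ for $1\le i\le N$. Choose orthonormal $y_1,\dots,y_{N+1}\in Y$, and write $\xi_j=(\xi,y_j)$ for $\xi\in Y$. Split $\hat\Omega$ into sets $\Omega_i^\pm$, $1\le i\le N$, of positive measure. Define $A$ by

$$
A^*\xi=(c_i/|\Omega_i^\pm|)^{1/2}(\pm\xi_i-\xi_{i+1})\quad\text{on }\Omega_i^\pm .
$$

With $c_0=c_{N+1}=0$ we have $AA^*y_j=2(c_{j-1}+c_j)y_j$, and $2(c_{j-1}+c_j)\le\mu_j/\alpha$.

Let $e_y$ be the Riesz isomorphism, $e_u=-\sqrt\alpha\,e_yA$, $f=0$ and $Q=\mathrm{Id}$. For a parameter $\epsilon>0$ set

$$
y_d=\sqrt\alpha\,a,\qquad a=y_1+\epsilon\sum_{j=2}^{N+1}j\,y_j .
$$

Then $y(w)=\sqrt\alpha Aw$, $z(w)=A^*(a-Aw)$ and $\lambda_j\le\mu_j$ for all $j$.

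*Step 2: the iterates.* The spaces $Z_j=\{w:Aw\in\operatorname{span}\{y_1,\dots,y_j\}\}$ are $H$-invariant. Let $w\in Z_j$ with $1\le j\le k$. On $\Omega_i^\pm$ with $i>j$, the function $z(w)$ is a positive multiple of $\pm a_i-a_{i+1}<0$. There the constraint belongs to every admissible set, so both $\Pi z(w)$ and $w^+$ vanish. Hence $F(w)$ and the Newton step lie in $Z_{j+1}$.

Since $w_0\in Z_1$, we get $w_k\in Z_N$. With $\xi=a-Au^*$ this implies

$$
|y(w_k)-y(u^*)|\ge\sqrt\alpha\,|\xi_{N+1}-a_{N+1}|. \tag{22}
$$

*Step 3: the solution.* By (2), $\xi+A\max(0,A^*\xi)=a$. The left-hand side is strongly monotone in $\xi$, so this equation determines $\xi$ as a continuous function of $a$.

Let $\epsilon=0$ and define

$$
\vartheta_{N+1}=1,\qquad\vartheta_i=1+\frac{c_i\vartheta_{i+1}}{c_i+\vartheta_{i+1}},\qquad \xi_1=\frac1{\vartheta_1},\qquad\xi_{i+1}=\frac{c_i\,\xi_i}{c_i+\vartheta_{i+1}} .
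$$

The numbers $\xi_i$ are positive and decreasing. They satisfy

$$
c_i(\xi_i-\xi_{i+1})=\vartheta_{i+1}\xi_{i+1}=(\vartheta_i-1)\xi_i .
$$

Therefore $\xi=\sum_j\xi_jy_j$ satisfies

$$
\xi+A\max(0,A^*\xi)=\xi+\sum_{i=1}^Nc_i(\xi_i-\xi_{i+1})(y_i-y_{i+1})=y_1 ,
$$

so it is the solution for $\epsilon=0$.

The increasing map $\vartheta\mapsto1+c\vartheta/(c+\vartheta)$ has the fixed point $\bar\vartheta(c)=\frac12(1+\sqrt{1+4c})$. Since the $c_i$ are nonincreasing, backward induction gives $\vartheta_{i+1}<\bar\vartheta(c_i)$ and $\vartheta_1<\bar\vartheta(c_1)\le(1+\mu_1/\alpha)^{1/2}$. Moreover, $c_i/(c_i+\bar\vartheta(c_i))=\rho(\mu_{i+1})$. Hence

$$
\xi_{N+1}>(1+\mu_1/\alpha)^{-1/2}\prod_{j=2}^{k+2}\rho(\mu_j).
$$

This inequality is strict and $a\to y_1$ as $\epsilon\to0$. Thus (22) gives the assertion for small $\epsilon>0$. ■
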